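# Approximation Algorithms for Minimum Sum-Squared Residue Co-clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residue of Cheng and Church measures how far a block of a data matrix is from a sum of row effects and column effects. Partitioning an $m\times n$ matrix into $K$ row clusters and $L$ column clusters with minimum total squared residue is a standard formulation of co-clustering. Its approximability was left open by Anagnostopoulos, Dasgupta and Kumar, and we settle it here. When $K$ and $L$ are fixed, we compute a $(1+\varepsilon)$-approximation in time linear in $mn$. When only $L$ is fixed, the infimum of the ratios attainable in polynomial time equals that of Euclidean $K$-means, and a constant ratio is attained in time $(m+n)^{O(L)}$. When neither is fixed, attaining any finite ratio is NP-hard, and under the Exponential Time Hypothesis the exponent $O(L)$ cannot be improved. We also obtain a constant ratio for fixed $L$ in every entrywise $\ell_p$ norm with $1\le p<\infty$. None of the results makes an assumption on the matrix.

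## 1 Introduction

Co-clustering partitions the rows and the columns of a matrix at the same time, so that the resulting blocks have a simple form. Its oldest objective asks each block to be nearly constant (Hartigan, 1972). This is too rigid for data such as gene expression, where related genes rise and fall together but have different baselines. Cheng and Church (2000) therefore scored a block by what remains after its own row and column effects are removed. Cho et al. (2004) summed this residue over all blocks of a partition, and Banerjee et al. (2007) included the resulting objective as the most flexible scheme in their co-clustering framework. Both papers give local search methods with no bound on the quality of the solution.

For the block-constant objective, Anagnostopoulos et al. (2012) and Puolamäki et al. (2008) showed that clustering rows and columns separately gives a constant-factor approximation. Jegelka et al. (2009) extended this to tensors and to certain Bregman divergences, again for block averages. Anagnostopoulos et al. noted that the method does not carry over to the residue of Cheng and Church, and left the approximability of that objective open. To our knowledge, no approximation guarantee for it has been given since, even for $K=L=2$.

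This paper answers the question in three regimes.

- **Both $K$ and $L$ fixed.** There is a linear-time approximation scheme (Theorem 2), although exact optimization is NP-hard already for $K=2$.
- **One of them fixed.** The problem is as approximable as $K$-means, up to a factor $1+\varepsilon$ (Theorems 1 and 3).
- **Neither fixed.** No finite ratio is attainable in polynomial time unless $\mathrm P=\mathrm{NP}$ (Theorem 4). This separates the residue objective from the block-constant one.

The main obstacle is that the distance between two rows depends on the unknown column partition, and conversely. Two rows in the same optimal cluster can be arbitrarily far apart. However, their *difference* is nearly constant on each optimal column cluster. We show that $O(L/\varepsilon^2)$ rescaled differences determine a nearly optimal column partition, and that they can be found by enumeration. To make the enumeration independent of $m$, we first sample rows so as to preserve the cost of fitting $K$ parallel affine subspaces. The sampling probabilities come from a recursion that removes one unknown direction at a time, again using row differences.

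Several other lines of work are related. The same additive structure appears in the two-way grouped fixed effects estimator of Freeman and Weidner (2023). Its multiplicative form is the two-way node popularity model of Jing et al. (2026). Karki et al. (2025) prove that the labels of that model are identifiable by comparing two rows placed in one cluster, whose ratio must be constant on each column cluster. Our zero-residue criterion in Section 2 is the additive form of that observation. Approximation schemes for binary matrices were given by Wulff et al. (2013) and Fomin et al. (2020), and Bulteau et al. (2016) studied constant blocks under the maximum norm. These algorithms do not cover real-valued row and column effects.

## 2 Model

Let $A\in\mathbb R^{m\times n}$ have rows $a_1,\dots,a_m$, and let $K\le m$ and $L\le n$. The residue of an entry $(i,j)$ in a block $\mathcal I\times\mathcal J$ is
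$$
A_{ij}-A_{i\mathcal J}-A_{\mathcal Ij}+A_{\mathcal I\mathcal J},
$$
where a set in a subscript denotes an average over that set. These are the least-squares residuals of the model $A_{ij}\approx\xi_{i,w_j}+\zeta_{j,z_i}$, in which $z_i$ and $w_j$ are the row and column labels.

We identify a partition with the orthogonal projector that averages within its classes. Let $\mathcal P_K$ be the set of row partitions with at most $K$ classes, and $\mathcal Q_L$ the set of column partitions with at most $L$ classes. Following Cho et al. (2004), the objective is
$$
H(P,Q)=\|(I-P)A(I-Q)\|_F^2,\qquad 
\mathrm{OPT}=\min_{P\in\mathcal P_K,\;Q\in\mathcal Q_L}H(P,Q).
$$
An algorithm has ratio $\alpha$ if it returns a feasible pair with $H(P,Q)\le\alpha\,\mathrm{OPT}$. Transposing $A$ exchanges $K$ and $L$, so $L$ may always be taken to be the smaller of the two. For fixed $Q$, minimizing over $P$ is the $K$-means problem for the rows of $A(I-Q)$.

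For points $x_r$ with weights $\omega_r>0$ of total $W$, we have the familiar identity
$$
\min_c\sum_r\omega_r\|x_r-c\|^2=\sum_{r<r'}\frac{\omega_r\omega_{r'}}{W}\|x_r-x_{r'}\|^2. \tag{1}
$$
It gives the *zero-residue criterion*: $H(P,Q)=0$ if and only if $a_i-a_{i'}$ is constant on each column cluster whenever $i$ and $i'$ share a row cluster.

Separate clustering has no finite ratio for this objective. Take $m=n=3$, $K=L=2$ and
$$
A=e_1e_1^\top+M(e_3\mathbf 1^\top+\mathbf 1e_3^\top)
$$
with $M$ large. Optimal $2$-means gives $\{1,2\},\{3\}$ on both sides, with $H=1/4$. The partitions $\{1\},\{2,3\}$ have $H=0$.

Running times below count real arithmetic operations. The notation $O(\cdot)$ hides absolute constants unless stated otherwise, and $\tilde O(\cdot)$ also hides polylogarithmic factors in its argument.

## 3 Difference-based Approximation

For a linear subspace $V\subseteq\mathbb R^n$ and a nonempty set $C$ of at most $K$ points, define
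$$
f_{V,C}(x)=\min_{c\in C}\operatorname{dist}(x-c,V)^2.
$$
This is the squared distance to a union of parallel affine subspaces. Let $\mathcal F_d$ be the set of these functions with $\dim V\le d$. We write $f_{Q,C}$ when $V$ is the range of a projector $Q$.

For a finite weighted family $T$ of points, $f(T)$ denotes the weighted sum of $f$ over $T$. Repeated points are allowed, and unspecified weights equal one. Put
$$
h_T(Q)=\min_{|C|\le K}f_{Q,C}(T).
$$
Viewing $A$ as the family of its rows, we have $h_A(Q)=\min_PH(P,Q)$. Our goal is a short list of column partitions, one of which nearly minimizes $h_A$. Throughout, $\delta\in(0,1/20]$ is an accuracy parameter and $c_0,c_1,c_2$ are sufficiently large absolute constants.

### 3.1 Difference sketches

Let $T$ consist of points $x_1,\dots,x_t$ with positive weights $\omega_1,\dots,\omega_t$. Set
$$
s=\lceil c_0L/\delta^2\rceil,\qquad \Gamma=\{j\delta/t:\ 1\le j\le\lceil t^3/\delta\rceil\}.
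$$

**Definition 1 (Difference sketch).** A difference sketch of $T$ is an $s\times n$ matrix each of whose rows has the form
$$
\sqrt{\gamma\,\omega_r\omega_{r'}/\omega_{r''}}\;(x_r-x_{r'}),\qquad r,r',r''\in\{1,\dots,t\},\quad\gamma\in\Gamma.
$$

There are at most $(2t^6/\delta)^s$ difference sketches. For one of them, ordinary $L$-means on the columns nearly solves the two-sided problem.

**Proposition 1.** Every $T$ has a difference sketch $D$ with the following property. If $Q\in\mathcal Q_L$ satisfies
$$
\|D(I-Q)\|_F^2\le(1+\delta)\min_{Q'\in\mathcal Q_L}\|D(I-Q')\|_F^2,
$$
then $h_T(Q)\le(1+9\delta)\min_{Q'\in\mathcal Q_L}h_T(Q')$.

The proof uses the projection-cost preserving sketches of Cohen et al. (2015), with the ridge normalization of Cohen et al. (2017). In our setting the matrix being sketched is unknown, because it depends on the optimal row partition. We write it in terms of pairwise differences and bound the weights of the sketch, which makes enumeration possible.

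### 3.2 Row sampling

Taking $T=A$ already gives polynomial time for fixed $L$ and $\delta$. For linear time we use sensitivity sampling (Langberg and Schulman, 2010; Feldman and Langberg, 2011). For arbitrary affine subspaces, the total sensitivity can grow with the number of points, even for two lines in the plane (Varadarajan and Xiao, 2012). The procedure below avoids this growth because our subspaces are parallel.

Let $\beta=160K$, $\kappa=1300\beta$ and $\tau=\lceil c_1K^4\rceil$. For a finite nonempty family $X\subset\mathbb R^n$ and an integer $d\ge0$, the procedure $\mathrm{Score}(X,d)$ has four steps.

1. Run $K$-means++ seeding on $X$. Let $\mu_k$ be the centers and $X_k$ their nonempty classes. For $x\in X_k$, put
$$
\rho(x)=\|x-\mu_k\|^2,\qquad \Delta=\sum_{x'\in X}\rho(x'),\qquad b(x)=\frac{\rho(x)}{\Delta}+\frac1{|X_k|},
$$
with $0/0=0$. If $d=0$, return $\sigma=\kappa b$.
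2. Draw $\tau$ points independently with probabilities proportional to $b$. Let $Y$ be the set of their nonzero pairwise differences, normalized to unit length.
3. For each $y\in Y$ and each $k$, map every $x\in X_k$ to $x^y=x-\langle x-\mu_k,y\rangle y$. Call the resulting family $X_k^y$, and compute $\sigma_{k,y}=\mathrm{Score}(X_k^y,d-1)$ with fresh randomness.
4. Return $\sigma(x)=\kappa\big(b(x)+\sum_{y\in Y}\sigma_{k,y}(x^y)\big)$ for $x\in X_k$.

Guessing a direction and recursing on its orthogonal complement is an idea used for a single subspace by Shyamalkumar and Varadarajan (2012). Here the direction is a difference of two points, and each class is projected about its own center.

**Proposition 2.** There are numbers $S_d\le(2K)^{O(d+1)}$, depending only on $K$ and $d$, such that $\mathrm{Score}(X,d)$ always returns positive scores of total at most $S_d$. It runs in time $(2K)^{O(d+1)}|X|n$. For every fixed $f\in\mathcal F_d$ and $x\in X$,
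$$
\mathbb P\{f(x)\le\sigma(x)f(X)\}\ge2^{-(d+1)}.
$$

We now form the sample. Set
$$
R=\lceil2^{L+1}\ln(100/\delta)\rceil,\quad S=RS_L,\quad q=\lceil1/\delta\rceil,\quad u=3s+Kq,\quad t=\lceil c_2(Su/\delta^2)^2\rceil.
$$
To make one draw, add the outputs of $R$ independent runs of $\mathrm{Score}(A,L)$ and pick a row with probability proportional to this sum. Record the row together with the reciprocal $w$ of its probability. Make $t$ independent draws, recomputing the scores each time, and give each drawn row the weight $w/t$. The result is a family $T$ of size $t\le(2K)^{O(L)}\delta^{-O(1)}$.

**Proposition 3.** Fix any map $\psi$ from $s\times n$ matrices to $\mathcal Q_L$. With probability at least $0.97$, both of the following hold:

(i) $\min_{Q\in\mathcal Q_L}h_T(Q)\le(1+2\delta)\,\mathrm{OPT}$;

(ii) $h_A(\psi(D))\le(1+5\delta)\,h_T(\psi(D))$ for every difference sketch $D$ of $T$.

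In the algorithm, $\psi$ is a $(1+\delta)$-approximate $L$-means routine for the columns of its input. There are two variants.

- In the *deterministic variant*, $\psi$ tries all $L$-tuples of centers that are averages of $q$ columns, and keeps the best induced partition.
- In the *randomized variant*, $\psi$ is the scheme of Jaiswal et al. (2015), with its randomness drawn once and reused in all calls. For $N$ points in $\mathbb R^d$, that scheme finds a $(1+\delta)$-approximate $k$-means solution in time $2^{\tilde O(k/\delta)}Nd$. Its success probability is $0.99$ after a constant number of repetitions.

> **Algorithm 1: Co-clustering by row differences**
>
> **Input:** $A$, $K$, $L$, $\varepsilon\in(0,1]$, and a $K$-means routine. Set $\delta=\varepsilon/20$.
>
> 1. Let $T=A$ in the deterministic variant. Let $T$ be the sample above in the randomized variant.
> 2. For every difference sketch $D$ of $T$, set $Q_D=\psi(D)$. Obtain $P_D$ by applying the $K$-means routine to the rows of $A(I-Q_D)$.
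>
> **Output:** the pair $(P_D,Q_D)$ with the smallest value of $H$.

## 4 Approximability and Hardness

Our first result reduces the residue objective to $K$-means with an arbitrarily small loss.

**Theorem 1.** Suppose the $K$-means routine has ratio $\alpha$.

(a) The deterministic variant of Algorithm 1 has ratio $(1+\varepsilon)\alpha$. The number of $K$-means calls and the remaining running time are both at most $((m+n)/\varepsilon)^{O(L/\varepsilon^2)}$.

(b) The randomized variant has ratio $(1+\varepsilon)\alpha$ with probability at least $0.95$, even if each $K$-means call succeeds only with probability $0.99$. It makes $(2K/\varepsilon)^{O(L^2/\varepsilon^2)}$ such calls, and its remaining running time is $(2K/\varepsilon)^{O(L^2/\varepsilon^2)}mn$.

Using an approximation scheme as the $K$-means routine gives the following.

**Theorem 2.** For every $A$ and every $\varepsilon\in(0,1]$, a pair with $H(P,Q)\le(1+\varepsilon)\mathrm{OPT}$ can be found with probability at least $0.95$ in time
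$$
(2K/\varepsilon)^{O(L^2/\varepsilon^2)}\;2^{\tilde O(K/\varepsilon)}\;mn.
$$

The reduction in Theorem 1 has a converse.

**Theorem 3.** Fix any $L\ge1$. A polynomial-time algorithm with ratio $\alpha$ for the residue objective with $K$ row clusters and $L$ column clusters yields one with ratio $\alpha$ for Euclidean $K$-means.

*Remark 1.* On rational inputs, the deterministic variant uses numbers of polynomial bit length, since $\psi$ needs only the squares of the multipliers in Definition 1. Hence, for each fixed $L$ and with $K$ part of the input, the residue objective and $K$-means have the same infimum of polynomial-time ratios. This infimum is an absolute constant (Ahmadian et al., 2020), and it exceeds $1$ unless $\mathrm P=\mathrm{NP}$ (Awasthi et al., 2015). Since $2$-means is NP-hard (Aloise et al., 2009), Theorem 3 also shows that exact optimization is NP-hard for $K=2$ and every fixed $L$.

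Taking $\varepsilon=1$ in Theorem 1(a) gives a constant ratio in time $(m+n)^{O(L)}$. The next theorem shows that this exponent is necessary, however large a ratio is allowed.

**Theorem 4.** Deciding whether $\mathrm{OPT}=0$ is NP-hard, and W[1]-hard with parameter $L$, even for integer matrices with polynomially bounded entries. Under the Exponential Time Hypothesis, it cannot be decided in time $g(L)(m+n)^{o(L)}$ for any computable $g$. The same lower bounds hold for approximation within any finite ratio, even one depending on the input.

*Remark 2.* Theorem 4 matches the exponent in Theorem 1(a) for constant $\varepsilon$. We do not know whether the exponent $L^2$ in Theorem 1(b) can be reduced to $L$.

Anagnostopoulos et al. (2012) treated the block-constant objective in entrywise $\ell_p$ norms as well. The corresponding residue objective is $H_p(P,Q)=\|(I-P)A(I-Q)\|_p$. Theorem 4 applies to it unchanged, because vanishing of the residue does not depend on the norm. For fixed $L$, a constant ratio is again possible.

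**Theorem 5.** For every fixed $p\in[1,\infty)$, a deterministic algorithm approximates $\min_{P,Q}H_p(P,Q)$ within an absolute constant factor in time $(m+n)^{O(L^{p+1})}$. The constant in the exponent may depend on $p$.

## 5 Conclusion

The approximability of minimum sum-squared residue co-clustering is governed by the smaller number of clusters. If that number is bounded, the problem reduces to $K$-means with a loss of $1+\varepsilon$. If it is unbounded, no finite ratio is attainable in polynomial time unless $\mathrm P=\mathrm{NP}$. If both numbers are bounded, there is a linear-time approximation scheme. The algorithms rest on the fact that a few differences between rows of a common cluster determine a nearly optimal column partition. Their dependence on $K$, $L$ and $\varepsilon$ is large, and we make no claim about their practical performance.

## References

Ahmadian, S., Norouzi-Fard, A., Svensson, O., and Ward, J. (2020). Better guarantees for k-means and Euclidean k-median by primal-dual algorithms. *SIAM Journal on Computing*.

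Aloise, D., Deshpande, A., Hansen, P., and Popat, P. (2009). NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 75:245–248.

Anagnostopoulos, A., Dasgupta, A., and Kumar, R. (2012). A constant-factor approximation algorithm for co-clustering. *Theory of Computing*, 8:597–622. Preliminary version in *PODS* 2008.

Arthur, D. and Vassilvitskii, S. (2007). k-means++: The advantages of careful seeding. *SODA*.

Awasthi, P., Charikar, M., Krishnaswamy, R., and Sinop, A. K. (2015). The hardness of approximation of Euclidean k-means. *SoCG*.

Banerjee, A., Dhillon, I., Ghosh, J., Merugu, S., and Modha, D. (2007). A generalized maximum entropy approach to Bregman co-clustering and matrix approximation. *Journal of Machine Learning Research*, 8:1919–1986.

Batson, J., Spielman, D., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*.

Bulteau, L., Froese, V., Hartung, S., and Niedermeier, R. (2016). Co-clustering under the maximum norm. *Algorithms*. arXiv:1512.05693.

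Chakrabarty, D. and Swamy, C. (2019). Approximation algorithms for minimum norm and ordered optimization problems. *STOC*.

Chen, J., Huang, X., Kanj, I., and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*.

Cheng, Y. and Church, G. (2000). Biclustering of expression data. *ISMB*.

Cho, H., Dhillon, I., Guan, Y., and Sra, S. (2004). Minimum sum-squared residue co-clustering of gene expression data. *SDM*.

Cohen, M. B., Elder, S., Musco, C., Musco, C., and Persu, M. (2015). Dimensionality reduction for k-means clustering and low rank approximation. *STOC*.

Cohen, M. B., Musco, C., and Musco, C. (2017). Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*.

Cohen, M. B., Nelson, J., and Woodruff, D. (2016). Optimal approximate matrix product in terms of stable rank. *ICALP*. arXiv:1507.02268.

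Feldman, D. and Langberg, M. (2011). A unified framework for approximating and clustering data. *STOC*.

Feldman, D., Monemizadeh, M., and Sohler, C. (2007). A PTAS for k-means clustering based on weak coresets. *SoCG*.

Fomin, F., Golovach, P., Lokshtanov, D., Panolan, F., and Saurabh, S. (2020). Approximation schemes for low-rank binary matrix approximation problems. *ACM Transactions on Algorithms*. arXiv:1807.07156.

Freeman, H. and Weidner, M. (2023). Linear panel regressions with two-way unobserved heterogeneity. *Journal of Econometrics*.

Hartigan, J. (1972). Direct clustering of a data matrix. *Journal of the American Statistical Association*.

Inaba, M., Katoh, N., and Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*.

Jaiswal, R., Kumar, M., and Yadav, P. (2015). Improved analysis of D²-sampling based PTAS for k-means and other clustering problems. *Information Processing Letters*.

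Jegelka, S., Sra, S., and Banerjee, A. (2009). Approximation algorithms for Bregman co-clustering and tensor clustering. arXiv:0812.0389.

Jing, B.-Y., Li, T., Wang, J., and Wang, Y. (2026). Two-way node popularity model for directed and bipartite networks.

Karki, J., Huang, D., and Zhao, Y. (2025). Variational estimators for node popularity models. arXiv:2511.17783.

Langberg, M. and Schulman, L. (2010). Universal ε-approximators for integrals. *SODA*.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, UC Santa Cruz.

Puolamäki, K., Hanhijärvi, S., and Garriga, G. (2008). An approximation ratio for biclustering. *Information Processing Letters*. arXiv:0712.2682.

Shyamalkumar, N. and Varadarajan, K. (2012). Efficient subspace approximation algorithms. *Discrete & Computational Geometry*.

Varadarajan, K. and Xiao, X. (2012). On the sensitivity of shape fitting problems. *FSTTCS*. arXiv:1209.4893.

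Wulff, S., Urner, R., and Ben-David, S. (2013). Monochromatic bi-clustering. *ICML*.

---

# Supplementary Materials

## S1 Proofs for Section 3

We use three lemmas. The first is quoted from Cohen et al. (2016), who extend a theorem of Batson et al. (2012).

**Lemma S.1.** For every matrix $M$, every $k\ge1$ and every $\epsilon\in(0,1/2)$, there is a nonnegative diagonal matrix $\Lambda$ with $O(k/\epsilon^2)$ nonzero entries such that
$$
\|M^\top(\Lambda-I)M\|_{\rm op}\le\epsilon\big(\|M\|_{\rm op}^2+\|M\|_F^2/k\big).
$$

The second is due to Inaba et al. (1994).

**Lemma S.2.** Let $T$ be a weighted family, $Q$ an orthogonal projector (possibly zero), and $q\ge1$ an integer. There is a set $C$ of at most $K$ centers, each an average of $q$ points of $T$ with repetition allowed, such that $f_{Q,C}(T)\le(1+1/q)h_T(Q)$.

*Proof.* Take a partition attaining $h_T(Q)$. Consider a class of weight $W$, weighted mean $\bar x$ and cost $\Phi$. Let $c$ be the average of $q$ independent draws from the class, with probabilities proportional to the weights. The expected cost of the class with center $c$ is
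$$
\Phi+W\,\mathbb E\|(c-\bar x)(I-Q)\|^2=\Phi+\Phi/q.
$$
In each class, choose an outcome no worse than this expectation. ∎

The third is a sample compression bound (Littlestone and Warmuth, 1986). Together with Lemma S.2, it plays the role of the weak coresets of Feldman et al. (2007).

**Lemma S.3.** Let $\epsilon\in(0,1/2]$, and let $\mathcal F$ be a set of nonnegative functions. Suppose a random pair $(x,w)\in X\times(0,\infty)$ satisfies
$$
\mathbb E\min\{wf(x),\,Sf(X)\}\ge(1-\epsilon)f(X)\qquad\text{for all }f\in\mathcal F.
$$
Let $T$ consist of $t$ independent draws, with weights $w/t$. Fix $g$ maps from $u$-tuples of pairs to $\mathcal F$, where $u\le\epsilon t$. With probability at least $1-g\,t^u\exp(-\epsilon^2t/(8S))$, every $f$ obtained by applying one of these maps to $u$ of the drawn pairs (with repetition allowed) satisfies
$$
f(T)\ge(1-\epsilon)^3f(X).
$$

*Proof.* Fix a map and $u$ positions, and condition on the pairs in those positions. This fixes $f$, and we may assume $f(X)>0$. At least $(1-\epsilon)t$ independent pairs remain. Their variables $\min\{wf(x)/(Sf(X)),1\}$ lie in $[0,1]$, and the sum of these variables has mean
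$$
\nu\ge(1-\epsilon)^2t/S\ge t/(4S).
$$
By the Chernoff bound, the sum is at least $(1-\epsilon)\nu$ except with probability $\exp(-\epsilon^2\nu/2)$. Multiplying by $Sf(X)/t$ gives the inequality. A union bound over maps and positions finishes the proof. ∎

### S1.1 Proof of Proposition 1

Let $Q^*$ minimize $h_T$ over $\mathcal Q_L$, and fix a partition of $T$ attaining $h_T(Q^*)$. For each unordered pair $e=\{r,r'\}$ in a common class of total weight $W$, define
$$
b_e=\sqrt{\omega_r\omega_{r'}/W}\,(x_r-x_{r'}).
$$
Let $B$ have these $N\le t^2/2$ rows. If $N=0$, then $h_T\equiv0$ and there is nothing to prove. Write $\phi(Q)=\|B(I-Q)\|_F^2$ and $\phi^*=\phi(Q^*)$. By (1),
$$
h_T(Q)\le\phi(Q)\ \text{ for all }Q,\qquad h_T(Q^*)=\phi^*. \tag{S.1}
$$

*Selecting rows.* Put $\lambda=\phi^*/L$ and $M_0=B(B^\top B+\lambda I)^{-1/2}$, using the pseudoinverse if $\lambda=0$. Then $\|M_0\|_{\rm op}\le1$.

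Since $BQ^*$ has rank at most $L$, the squared singular values of $B$ beyond the first $L$ sum to at most $\phi^*$. Thus $\|M_0\|_F^2\le L+\phi^*/\lambda=2L$ if $\lambda>0$. If $\lambda=0$, then $\|M_0\|_F^2=\operatorname{rank}B\le L$.

Let $v_1=N^{-1/2}\mathbf 1$. Let $v_2$ have entries $\|b_e(I-Q^*)\|/\sqrt{\phi^*}$, with $v_2=0$ if $\phi^*=0$. The matrix $M=[M_0,v_1,v_2]$ has $\|M\|_{\rm op}^2\le3$ and $\|M\|_F^2\le4L$. Apply Lemma S.1 with $k=L$ and $\epsilon=\delta/7$. We obtain $\Lambda$ with at most $s$ nonzero entries and $\|M^\top(\Lambda-I)M\|_{\rm op}\le\delta$.

Let $G=B^\top(\Lambda-I)B$. Since $B=M_0(B^\top B+\lambda I)^{1/2}$, the three diagonal blocks of this bound give
$$
\pm G\preceq\delta(B^\top B+\lambda I),\qquad \operatorname{tr}\Lambda\le(1+\delta)N\le t^2,\qquad|\operatorname{tr}G(I-Q^*)|\le\delta\phi^*. \tag{S.2}
$$

*Comparing costs.* Let $Q\in\mathcal Q_L$, and let $\Pi$ be the orthogonal projector onto the sum of the ranges of $Q$ and $Q^*$. Then $\Pi-Q$ is a projector of rank at most $L$, and $\Pi-Q\preceq I-Q$. The first inequality in (S.2) therefore gives
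$$
|\operatorname{tr}G(\Pi-Q)|\le\delta(\phi(Q)+\phi^*).
$$
The same argument gives $|\operatorname{tr}G(\Pi-Q^*)|\le2\delta\phi^*$. Since $I-Q=(I-Q^*)+(\Pi-Q)-(\Pi-Q^*)$,
$$
|\operatorname{tr}G(I-Q)|\le\delta\phi(Q)+4\delta\phi^*. \tag{S.3}
$$

*Rounding weights.* Consider $e=\{r,r'\}$ with $\Lambda_{ee}>0$. Let $r''$ be a heaviest member of its class, so that $\omega_{r''}\le W\le t\omega_{r''}$. By (S.2), $\Lambda_{ee}\omega_{r''}/W\in(0,t^2]$. Round this number up to the nearest $\gamma\in\Gamma$. The corresponding row in Definition 1 is $\sqrt{\Lambda'_{ee}}\,b_e$, where
$$
\Lambda'_{ee}=\gamma W/\omega_{r''}\in[\Lambda_{ee},\Lambda_{ee}+\delta].
$$
Let $D$ consist of these rows, padded with zero rows by taking $r=r'$. By (S.2) and (S.3),
$$
\|D(I-Q^*)\|_F^2\le(1+2\delta)\phi^*,\qquad\|D(I-Q)\|_F^2\ge(1-\delta)\phi(Q)-4\delta\phi^*.
$$
If $Q$ satisfies the hypothesis of the proposition, then
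$$
\phi(Q)\le\frac{(1+\delta)(1+2\delta)+4\delta}{1-\delta}\,\phi^*\le(1+9\delta)\phi^*,
$$
because $\delta\le1/20$. The result follows from (S.1). ∎

### S1.2 Proof of Proposition 2

We have $\sum_xb(x)\le K+1$ and $|Y|\le\tau^2$. The total score is therefore bounded by
$$
S_0=\kappa(K+1),\qquad S_d=\kappa(K+1+K\tau^2S_{d-1}),
$$
so $S_d\le(2K)^{O(d+1)}$. One call costs $O(\tau^2|X|n)$ outside its recursive calls, and their inputs have total size at most $\tau^2|X|$. This gives the running time.

We prove the probability bound by induction on $d$. Fix $f=f_{V,C}\in\mathcal F_d$ and $x\in X$, and write $F=f(X)$. Let $X_k$ be the class of $x$, and let $\mathrm{km}(\cdot)$ denote the optimal $K$-means cost.

*Step 1: a bound in terms of $\Delta$.* The function $\sqrt f$ is $1$-Lipschitz. Hence $f(x)\le2\rho(x)+2f(\mu_k)$, and $f(\mu_k)\le2\rho(x')+2f(x')$ for each $x'\in X_k$. Averaging over $x'$ gives
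$$
f(x)\le2\rho(x)+\frac{4(\Delta+F)}{|X_k|}\le4b(x)(\Delta+F). \tag{S.4}
$$
Since $\sigma\ge\kappa b$ and $4(320\beta+1)\le\kappa$,
$$
\Delta\le320\beta F\quad\Longrightarrow\quad f(x)\le\sigma(x)F. \tag{S.5}
$$

Arthur and Vassilvitskii (2007) prove that $\mathbb E\Delta\le8(\ln K+2)\,\mathrm{km}(X)$, which is at most $16K\,\mathrm{km}(X)$. Thus the event $E_1=\{\Delta\le\beta\,\mathrm{km}(X)\}$ has probability at least $0.9$. If $d=0$, then $\mathrm{km}(X)\le F$, and (S.5) proves the claim. From now on, assume $d\ge1$.

*Step 2: a sampled difference close to $V$.* Let $Z$ be the family of $\tau$ drawn points, each weighted by the reciprocal of $\tau$ times its probability. Since $\mathbb Ef(Z)=F$, the event $E_2=\{f(Z)\le10F\}$ has probability at least $0.9$.

Condition on a seeding in $E_1$. Inequality (S.4) holds for every point and every function in $\mathcal F_0$, and each such function has total at least $\mathrm{km}(X)\ge\Delta/\beta$. The hypothesis of Lemma S.3 therefore holds for $\mathcal F_0$ with $S$ replaced by $16\beta K\ge4(1+\beta)(K+1)$.

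Apply that lemma with $\epsilon=1/2$, $u=K$, and the single map that uses its $K$ points as centers. Its failure probability is $\tau^K\exp(-\tau/(512\beta K))$, which is at most $0.1$ for large $c_1$. Outside this event, any $K$ centers taken from $Z$ have cost at least $\mathrm{km}(X)/8$ on $Z$. By Lemma S.2 with $q=1$, the event
$$
E_3=\{\mathrm{km}(Z)\ge\Delta/(16\beta)\}
$$
then holds. Hence $E_1\cap E_2\cap E_3$ has probability at least $0.7$. Condition on any outcome of the first two steps of the procedure in this event. By (S.5), we may assume $\Delta>0$.

Partition $Z$ according to the nearest affine subspace $c+V$, $c\in C$. By (1), with sums over pairs in a common class and $W$ the weight of that class,
$$
\sum\frac{\omega_r\omega_{r'}}W\operatorname{dist}(x_r-x_{r'},V)^2\le10F,\qquad
\sum\frac{\omega_r\omega_{r'}}W\|x_r-x_{r'}\|^2\ge\frac{\Delta}{16\beta}.
$$
For some pair of unequal points, the ratio of the two summands is at most the ratio of the two sums. Its normalized difference $y\in Y$ satisfies
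$$
\eta:=\operatorname{dist}(y,V)^2\le160\beta F/\Delta. \tag{S.6}
$$
If $\eta>1/2$, then $\Delta\le320\beta F$, and (S.5) applies. So assume $\eta\le1/2$.

*Step 3: removing one dimension.* Let $v$ be the normalized projection of $y$ onto $V$, so that $\langle y,v\rangle=\sqrt{1-\eta}$. The subspace $V'=V\cap y^\perp=V\cap v^\perp$ has dimension at most $d-1$.

For $z\perp y$, split $0=\langle z,y\rangle$ along $V$ and $V^\perp$. This gives $\sqrt{1-\eta}\,|\langle z,v\rangle|\le\sqrt\eta\operatorname{dist}(z,V)$. Since $\operatorname{dist}(z,V')^2=\operatorname{dist}(z,V)^2+\langle z,v\rangle^2$, we obtain
$$
\operatorname{dist}(z,V)^2\le\operatorname{dist}(z,V')^2\le2\operatorname{dist}(z,V)^2.
$$
Move each center of $C$ along $v$ into the hyperplane $\mu_k+y^\perp$. This does not change $f$. If $C'$ is the new set of centers, then $f'=f_{V',C'}$ belongs to $\mathcal F_{d-1}$ and satisfies $f\le f'\le2f$ on that hyperplane. The hyperplane contains $X_k^y$.

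For every $x'\in X_k$,
$$
\Big|\sqrt{f(x')}-\sqrt{f(x'^{\,y})}\Big|\le\operatorname{dist}(x'-x'^{\,y},V)\le\sqrt{\eta\rho(x')}. \tag{S.7}
$$
By (S.6) and (S.7),
$$
f'(X_k^y)\le2f(X_k^y)\le4F+4\eta\Delta\le644\beta F.
$$
The function $f'$ is determined before the recursive calls are made. By induction, $f'(x^y)\le\sigma_{k,y}(x^y)f'(X_k^y)$ with conditional probability at least $2^{-d}$. In that case,
$$
f(x)\le2f'(x^y)+2\eta\rho(x)\le1288\beta\,\sigma_{k,y}(x^y)F+320\beta\,b(x)F\le\sigma(x)F.
$$
The overall probability is at least $0.7\cdot2^{-d}\ge2^{-(d+1)}$. ∎

### S1.3 Proof of Proposition 3

Fix $f\in\mathcal F_L$ and write $F=f(A)$. Let $\bar\sigma$ be the summed score used for one draw $(x,w)$. By Proposition 2, each row satisfies
$$
\mathbb P\{f(a_i)>\bar\sigma(a_i)F\}\le(1-2^{-(L+1)})^R\le\delta/100.
$$
Put $U=wf(x)$. Since $w\le S/\bar\sigma(x)$, the inequality $U>SF$ implies $f(x)>\bar\sigma(x)F$. Taking expectations first conditionally on $\bar\sigma$, we get
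$$
\mathbb EU=F,\qquad
\mathbb E\big[U\,\mathbf 1\{U>SF\}\big]\le\sum_if(a_i)\,\mathbb P\{f(a_i)>\bar\sigma(a_i)F\}\le\frac{\delta F}{100}. \tag{S.8}
$$

For (i), choose $f=f_{Q,C}$ with $Q\in\mathcal Q_L$ and $F=\mathrm{OPT}$. The claim is immediate if $F=0$, so assume $F>0$. The sample average of $U\mathbf 1\{U\le SF\}$ has mean at most $F$ and variance at most $SF^2/t$. It exceeds $(1+\delta)F$ with probability at most $S/(\delta^2t)\le0.01$. By (S.8) and Markov's inequality, the sample average of $U\mathbf 1\{U>SF\}$ exceeds $\delta F$ with probability at most $0.01$. The two averages sum to $f(T)$, so (i) holds with probability at least $0.98$.

For (ii), (S.8) verifies the hypothesis of Lemma S.3 for $\mathcal F_L$ with $\epsilon=\delta$. Consider the functions $f_{\psi(D),C}$, where $D$ is a difference sketch and each center in $C$ is an average of $q$ sampled rows. Each such function is determined by $u=3s+Kq$ drawn pairs and one of $|\Gamma|^s$ choices of grid values. The failure probability in Lemma S.3 is thus at most
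$$
(2t^3/\delta)^s\,t^u\exp\Big(-\frac{\delta^2t}{8S}\Big)\le\exp\Big(5u\ln t-\frac{\delta^2t}{8S}\Big)\le0.01,
$$
by the choice of $t$, which also ensures $u\le\delta t$. Outside this event, take any $D$, and let $C$ be given by Lemma S.2 for $Q=\psi(D)$. Then
$$
h_A(\psi(D))\le f_{\psi(D),C}(A)\le\frac{1+\delta}{(1-\delta)^3}\,h_T(\psi(D))\le(1+5\delta)\,h_T(\psi(D)).\qquad∎
$$

## S2 Proofs for Section 4

### S2.1 Proofs of Theorems 1 and 2

Let $D$ be the sketch of $T$ supplied by Proposition 1.

In the deterministic variant, $\psi$ has ratio $1+\delta$, by Lemma S.2 applied to the columns of $D$ with $L$ centers. Hence $h_A(Q_D)\le(1+9\delta)\mathrm{OPT}$, and
$$
H(P_D,Q_D)\le\alpha\,h_A(Q_D)\le(1+\varepsilon)\alpha\,\mathrm{OPT}.
$$
There are at most $(2m^6/\delta)^s$ sketches, and $\psi$ tries at most $n^{Lq}$ tuples for each. This proves Theorem 1(a).

In the randomized variant, $T$ is independent of the randomness of $\psi$. Conditioning on that randomness, the conclusions of Proposition 3 hold with probability at least $0.97$. Conditioning instead on $T$, the routine $\psi$ succeeds on $D$ with probability at least $0.99$. When both events occur,
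$$
h_A(Q_D)\le(1+5\delta)(1+9\delta)(1+2\delta)\,\mathrm{OPT}\le(1+20\delta)\,\mathrm{OPT}.
$$
The $K$-means call for this sketch succeeds with probability at least $0.99$, which gives the stated ratio with probability at least $0.95$.

Building $T$ takes $tR$ calls to Score, and hence time $(2K)^{O(L)}\delta^{-O(1)}mn$. The number of sketches is at most
$$
(2t^6/\delta)^s\le(2K/\varepsilon)^{O(L^2/\varepsilon^2)}.
$$
For each sketch, $\psi$ takes time $2^{\tilde O(L/\delta)}sn$. Computing $A(I-Q_D)$ and $H(P_D,Q_D)$ takes time $O(mn)$. This proves Theorem 1(b).

For Theorem 2, apply Theorem 1(b) with accuracy $\varepsilon/3$. Use the scheme of Jaiswal et al. (2015), with ratio $1+\varepsilon/3$, as the $K$-means routine. ∎

### S2.2 Proof of Theorem 3

Let the rows of $X\in\mathbb R^{m\times d}$ be a $K$-means instance. We may assume that $m>K$ and, after scaling, that all entries lie in $[-1,1]$. Put $M=3md$ and $A=[X,-X,Z]$, where
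$$
Z_{il}=(M+2)\,i\,l,\qquad l=1,\dots,L-1.
$$
Let $Q_0$ place the first $2d$ columns in one class and each column of $Z$ in its own class. The rows of $[X,-X]$ have mean zero, so for every $P\in\mathcal P_K$,
$$
H(P,Q_0)=2\|(I-P)X\|_F^2\le2md.
$$

Any other $Q\in\mathcal Q_L$ places some column $j$ of $Z$ in a class with another column $j'$. Since $m>K$, some two rows $i\ne i'$ share a class of $P$. By construction,
$$
|A_{ij}-A_{i'j}-A_{ij'}+A_{i'j'}|\ge M.
$$
This alternating sum is unchanged when the four entries are replaced by their residues. The Cauchy–Schwarz inequality gives $H(P,Q)\ge M^2/4>2md$.

Therefore $H(P,Q)\ge2\|(I-P)X\|_F^2$ for all $P$ and $Q$, with equality at $Q_0$. It follows that $\mathrm{OPT}=2\,\mathrm{km}(X)$, and the row partition of any $\alpha$-approximate pair is $\alpha$-approximate for $X$. ∎

### S2.3 Proof of Theorem 4

We reduce from $k$-Clique. That problem is NP-hard and W[1]-hard, and under the Exponential Time Hypothesis it has no $g(k)n^{o(k)}$ algorithm (Chen et al., 2006).

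Let the graph have vertices $1,\dots,n$ and edges numbered $1,\dots,N$. We may assume $k\ge2$, $n\ge k+2$ and $N\ge\binom k2$. For edge number $e$ with endpoints $v<v'$, define $g_e,d_e\in\mathbb Z^n$ by
$$
g_e(j)=5ej,\qquad d_e(j)=\mathbf 1\{j=v\}+2\cdot\mathbf 1\{j=v'\}.
$$
Let $A$ have the $2N$ rows $g_e$ and $g_e+d_e$. Set
$$
L=k+1,\qquad K=2N-\binom k2.
$$

Fix $Q\in\mathcal Q_L$, and let $J$ be the set of columns that form singleton classes. Since $n>L$, some class contains two columns, and $|J|\le k$. We determine which rows can share a cluster under the zero-residue criterion.

- Rows from different edges cannot. Their difference changes by at least $5-4>0$ between any two columns, so it is not constant on a class containing two columns.
- The two rows from edge $e$ differ by $d_e$, which takes each of the values $1$ and $2$ exactly once. They can share a cluster if and only if both endpoints of $e$ lie in $J$.

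Thus the least number of row clusters giving zero residue with $Q$ is $2N$ minus the number of edges inside $J$. This is at most $K$ exactly when $J$ is a $k$-clique. Every $k$-clique arises as such a set $J$, by placing all other columns in one class. Hence $\mathrm{OPT}=0$ if and only if the graph has a $k$-clique.

The matrix has polynomial size and polynomially bounded entries, and $L=k+1$. This gives the three lower bounds. An algorithm with any finite ratio returns zero residue exactly when $\mathrm{OPT}=0$, so the bounds apply to it as well. ∎

### S2.4 Proof of Theorem 5

*One-sided clustering.* Averaging is a contraction in $\ell_p$. Multiplication by $I-P$ or $I-Q$ therefore increases the entrywise norm by a factor of at most $2$.

For a matrix $Y$ with rows $y_i$, let $\partial_PY$ have one row $|\mathcal I|^{-1/p}(y_i-y_{i'})$ for each class $\mathcal I$ of $P$ and each $(i,i')\in\mathcal I\times\mathcal I$. Jensen's inequality and the triangle inequality give
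$$
\|(I-P)Y\|_p\le\|\partial_PY\|_p\le2\|(I-P)Y\|_p. \tag{S.9}
$$

Chakrabarty and Swamy (2019) give a deterministic polynomial-time algorithm that selects $K$ centers in a finite metric space. It minimizes any given monotone symmetric norm of the vector of distances to the centers, up to an absolute constant $c$. Apply it to the rows of $Y$, using $\ell_p$ both as the metric and as the norm.

Choosing a uniformly random center in each class of $P$ shows that the optimum of this problem is at most $\|\partial_PY\|_p$. Replacing the selected centers by class means loses a factor of at most $2$. By (S.9), we can therefore minimize $\|(I-P)Y\|_p$ within the factor $\alpha=4c$. The same holds for columns.

*A sketch of the differences.* Let $(P^*,Q^*)$ be optimal, with value $\mathrm{OPT}_p$. Put $B=\partial_{P^*}A$ and $E=B(I-Q^*)$. The matrix $B$ has $N\le m^2$ rows, and $\|E\|_p\le2\,\mathrm{OPT}_p$.

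The column space $\mathcal U$ of $BQ^*$ has dimension $d\le L$. By Auerbach's lemma, it has a basis $v^1,\dots,v^d$ of $\ell_p$ unit vectors in which every coefficient of $v\in\mathcal U$ is at most $\|v\|_p$ in absolute value. Define probabilities on the rows by
$$
\pi_e=\frac{1}{d+1}\Big(\frac1N+\sum_{j=1}^d|v^j_e|^p\Big).
$$
Hölder's inequality gives $|v_e|^p/\pi_e\le2L^p\|v\|_p^p$ for all $v\in\mathcal U$.

Let $\Sigma$ sample $s'=\lceil c_3L^{p+1}\rceil$ rows independently from $\pi$ and multiply a sampled row $e$ by $(s'\pi_e)^{-1/p}$. Here $c_3$ is a large absolute constant. For a fixed unit vector $v\in\mathcal U$, the Chernoff bound gives $\|\Sigma v\|_p\in[3/4,5/4]$ except with probability $2\exp(-s'/(96L^p))$.

The unit sphere of $\mathcal U$ has a $1/8$-net of size at most $17^L$, so the bound holds on the whole net with probability at least $3/4$. In that case $\Sigma$ has norm at most $10/7$ on $\mathcal U$, and every unit vector of $\mathcal U$ satisfies
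$$
\|\Sigma v\|_p\ge\frac34-\frac{10}{56}>\frac12.
$$
Markov's inequality also gives $\|\Sigma E\|_p\le2\|E\|_p$ with probability at least $1/2$. Fix an outcome with both properties.

Each row of $\Sigma B$ is a difference of two rows of $A$, multiplied by a number in $[1/(ms'),(L+1)m^2]$. Increase the entries of $\Sigma$ by factors in $[1,2]$ so that these multipliers become powers of two. Then
$$
\|\Sigma v\|_p\ge\tfrac12\|v\|_p\ \text{ for all }v\in\mathcal U,\qquad\|\Sigma E\|_p\le4\|E\|_p. \tag{S.10}
$$

*The algorithm.* Enumerate all matrices with $s'$ rows of this form. There are $(m+n)^{O(L^{p+1})}$ of them. For each one, cluster its columns within the factor $\alpha$ to obtain $Q$. Then cluster the rows of $A(I-Q)$ within the factor $\alpha$ to obtain $P$. Return the best pair.

For the candidate $\Sigma B$, we have $\|\Sigma B(I-Q)\|_p\le\alpha\|\Sigma E\|_p$. The columns of $BQ^*(I-Q)$ lie in $\mathcal U$, and $BQ^*=B-E$. By (S.10),
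$$
\begin{aligned}
\|B(I-Q)\|_p&\le\|BQ^*(I-Q)\|_p+2\|E\|_p\\
&\le2\|(\Sigma B-\Sigma E)(I-Q)\|_p+2\|E\|_p\\
&\le2(\alpha+2)\|\Sigma E\|_p+2\|E\|_p\\
&\le(8\alpha+18)\|E\|_p.
\end{aligned}
$$
Finally, (S.9) gives
$$
H_p(P,Q)\le\alpha\,H_p(P^*,Q)\le\alpha\|B(I-Q)\|_p\le\alpha(16\alpha+36)\,\mathrm{OPT}_p.\qquad∎
$$
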